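# Optimal Hash Functions for 3-Cell Estimation of Set Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing estimates the overlap of two sets from $k$ comparisons of hashed values. Li and König showed that all three outcomes of a comparison ($<$, $=$, $>$) should be used when the sets differ in size, and derived the maximum likelihood estimator. We determine how much more can be gained by also changing the hash function. Let $\ell$ be the logarithm of the ratio of the two sizes. As $\ell\to\infty$, the variance at any fixed containment in $(0,1)$ can be reduced by a further factor proportional to $\ell$. We find the exact constant, with a lower bound that allows real hashed values of unlimited precision. The optimum is attained by counting collisions alone. If one hash function must serve all size ratios, a nondecreasing improvement factor $G(\ell)$ is attainable exactly when $\int^\infty G(\ell)\ell^{-2}\,d\ell$ converges.

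## 1 Introduction

Many database and search tasks ask how much of a small set lies inside a large one. For sets $S_1,S_2\subseteq\Omega$, write
$$f_1=|S_1|\ \ge\ f_2=|S_2|,\qquad a=|S_1\cap S_2|,\qquad T=\frac a{f_2},\qquad \rho=\frac{f_2}{f_1},\qquad \ell=\ln\frac1\rho .$$
The ratio $T$ is the *containment*. The resemblance $a/(f_1+f_2-a)$ is at most $\rho$.

Minwise hashing [3] stores the minimum of each set under a random permutation. When the two minima are compared, the outcomes have probabilities
$$P_==\frac{a}{f_1+f_2-a},\qquad P_<=\frac{f_1-a}{f_1+f_2-a},\qquad P_>=\frac{f_2-a}{f_1+f_2-a}.$$
Li and König [12] treat the counts $k_=,k_<,k_>$ from $k$ permutations as a 3-cell multinomial with known $f_1,f_2$. To leading order in $k$, their maximum likelihood estimator (MLE) of $T$ has variance
$$\frac1{kf_2^2}\cdot\frac{(f_1+f_2-a)^2}{\frac{f_1+f_2}{a}+\frac{f_2}{f_1-a}+\frac{f_1}{f_2-a}}\ \sim\ \frac{T(1-T)}{k\rho}\qquad(\rho\to0).\tag{1}$$
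Using $k_=$ alone gives about $T/(k\rho)$, so the order of the hashed values is very useful at high containment.

The MLE makes optimal use of these counts. In this paper, we ask whether minwise hashing is the best way to produce them.

### 1.1 The 3-Cell Problem for a General Hash

We model a large dictionary by a countably infinite $\Omega$. A *hash* is a random function $h$ from the finite nonempty subsets of $\Omega$ to $\mathbb R$, such that the probabilities $P_=,P_<,P_>$ for comparing $h(S_1)$ with $h(S_2)$ depend only on $(f_1,f_2,a)$. This holds whenever the law of $h$ is unchanged by renaming elements. The value $h(S)$ may depend on all of $S$, including its size, and we place no limit on precision or computation.

As in [12], an *estimator* sees $f_1$, $f_2$, and the outcomes of the comparisons under $k$ independent copies of $h$. We measure its mean square error (MSE) in estimating $T$.

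### 1.2 Two Given Sizes and All Sizes

Suppose first that the hash may be designed for the sizes $f_1,f_2$. We show that the optimal MSE near $T$ is asymptotically $1/(c(T)k\rho\ell)$, for an explicit function $c$ (Theorem 1). This improves (1) by the factor $T(1-T)c(T)\,\ell$. The coefficient of $\ell$ tends to one at high containment.

However, as [12] emphasizes, the sets in one collection have many different sizes, and each is hashed before its partner is known. Theorem 2 gives an integral test for this setting. One hash can improve on (1) by a factor of order $\ell/\ln^2\ell$ at all large ratios. No hash achieves $\ell/\ln\ell$.

### 1.3 Other Sketches and Hashes

Cohen, Katzir and Yehezkel [4] and Ertl [6] developed further likelihood estimators for sketches of minwise type. At fixed $T\in(0,1)$, these retain the order $1/(k\rho)$. Pagh, Stöckel and Woodruff [14] proved lower bounds on the *bits* in a set summary. Hadar, Liu, Polyanskiy and Shayevitz [10] found the sharp minimax error per communicated bit for binary and Gaussian correlations. Our resource is the number of hashes, and we claim no saving in total bits over general sketches.

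Our constructions borrow several ideas. Shrivastava and Li [15] hash the two sets asymmetrically for containment search. Ahle and Knudsen [1] obtain optimal search exponents from random filters that overlap a set atypically. Aumüller et al. [2] hash to the first accepting filter and construct collision probabilities that decrease with similarity. Reporting the index of an extreme sample is the idea behind the correlation estimator of Hadar and Shayevitz [11].

For the lower bounds, we use information contraction in the spirit of [10], and Fourier estimates of the kind studied for communication protocols by Girish et al. [8]. To our knowledge, neither the optimal error per comparison nor the cost of serving all sizes was previously known.

## 2 The Information in One Comparison

Throughout, $\rho\le1/12$, and $C$ denotes an absolute constant that may change from line to line. With $f_1,f_2$ fixed, a cell probability $p$ is a function of $a\in\{0,\dots,f_2\}$. Its *slope* is
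$$p'(a)=f_2\,[p(a+1)-p(a)].$$
Our first lemma shows that every cell probability is nearly linear in $T$.

**Lemma 1.** *For every hash and $p\in\{P_=,P_<,P_>\}$,*
$$|p'(a+1)-p'(a)|\le C\rho/f_2.\tag2$$
*Consequently, with absolute implied constants,*
$$p'(a)=p(f_2)-p(0)+O(\rho),\qquad p(a)=(1-T)p(0)+Tp(f_2)+O(\rho).\tag3$$
*If $p$ is one of $P_<$, $P_>$, $P_<+P_=$, $P_>+P_=$, then also*
$$p'(a)^2\le C\rho\,(\min p+\rho).\tag4$$

**Proof:** See Appendix A. $\Box$

### 2.1 The Fisher Information

For $0\le a<f_2$, put $T_a=(a+\frac12)/f_2$. The discrete Fisher information is $I=I_=+I_<+I_>$, where
$$I_*(a)=4f_2^2\left(\sqrt{P_*(a+1)}-\sqrt{P_*(a)}\right)^2 .$$
In view of (1), we define the *gain* of a hash as
$$\Gamma(f_1,f_2)=\max_a\ T_a(1-T_a)\,I(a)/\rho .$$
Minwise hashing has a gain of order one.

To describe the optimal constant, let $\phi(\xi)=\xi\ln\xi-\xi+1$ and
$$V_\xi(T)=\frac{(1-T+T\xi)\,\phi(\xi)}{(\xi-1)^2},\qquad \frac1{c(T)}=\min_{\xi\ge0}V_\xi(T)\quad(0<T<1),\tag5$$
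where $V_1\equiv\frac12$ by continuity. The inequality $3(\xi-1)^2\le(2\xi+4)\phi(\xi)$, from the standard proof of Pinsker's inequality [16, Lemma 2.5], says that $V_\xi(\frac13)\ge\frac12$. Each $V_\xi$ is affine and nonnegative on $[0,1]$. Hence $1/c$ is concave, $c$ is continuous, and
$$2=c(\tfrac13)\ \le\ c(T)\ \le\ \frac{4}{3\min\{T,1-T\}}.\tag6$$

**Lemma 2.** *The following bounds hold uniformly over all hashes.*

1. $\Gamma(f_1,f_2)\le C\ell$.
2. *As $\rho\to0$ and $f_2\to\infty$, we have $I(a)\le(c(T_a)+o(1))\rho\ell$, uniformly for $T_a$ in a compact subset of $(0,1)$.*
3. *If $2^J$ divides $f_1$, then $\sum_{j=4}^J\Gamma(f_1,2^{-j}f_1)/j^2\le C$.*
4. *The order cells satisfy $T_a(1-T_a)[I_<(a)+I_>(a)]\le C\rho$. Moreover, $\Gamma(f_1,f_2)\le C$ if either $P_=(0)=0$ or $P_>(f_2)=0$.*

**Proof:** See Appendix B. $\Box$

### 2.2 From Information to Estimation Error

The next lemma is a discrete form of the van Trees inequality [7]. It applies to biased as well as unbiased estimators.

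**Lemma 3.** *Suppose $I(a)\le\bar I$ for $a_0\le a<a_0+n$, where $n\ge2$. Let $\mathcal R$ be the largest MSE of an estimator over $a_0\le a\le a_0+n$. Then*
$$\sqrt{\mathcal R}\ \ge\ \frac1{\sqrt{k\bar I}+2\pi f_2/n}-\frac1{2f_2}.$$

**Proof:** Let $g(a)=\sqrt{2/n}\,\sin(\pi(a-a_0)/n)$ on this range, and $g(a)=0$ elsewhere. Then $\sum g(a)^2=1$ and $\sum(g(a+1)-g(a))^2\le\pi^2/n^2$.

For an outcome $o$ of the $k$ comparisons, put $\Psi(a,o)=g(a)\sqrt{\Pr_a(o)}$ and $\Psi_+(a,o)=\Psi(a+1,o)$. Squared Hellinger distance is subadditive over independent trials, so
$$\|\Psi_+-\Psi\|_2\le \pi/n+\sqrt{k\bar I}/(2f_2).$$
Let $z(a,o)=a+\frac12-f_2\hat T(o)$. Summation by parts and Cauchy–Schwarz give
$$1=\sum_{a,o}z\,(\Psi^2-\Psi_+^2)\le\|\Psi_+-\Psi\|_2\,\bigl(2f_2\sqrt{\mathcal R}+1\bigr).\qquad\Box$$

For upper bounds we use the *collision estimator*. Suppose all slopes of $P_=$ have the same sign and absolute value at least $d>0$. Interpolate $P_=$ linearly as a function of $T$, clip $k_=/k$ to its range, and invert. This map is $1/d$-Lipschitz, so for every $k$,
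$$\mathrm{MSE}\le\frac{P_=(a)}{kd^2}.\tag7$$
By (3), it suffices to analyze a hash on disjoint pairs and on nested pairs.

## 3 The Optimal Hash for Two Given Sizes

Let $W_1,W_2,\dots$ be independent random subsets of $\Omega$, called *blocks*. Each block contains each element independently with probability $w$. Given an integer $t\ge0$, define
$$h(S)=\begin{cases}\min\{j:|W_j\cap S|=t\}&\text{if }|S|=f_1,\\ \min\{j:W_j\cap S\ne\emptyset\}&\text{otherwise.}\end{cases}\tag8$$
The large set chooses a block on which it is unusually dense or unusually sparse. A collision then essentially reports that the small set meets this block.

**Theorem 1.** *Fix a closed interval $\mathcal T\subseteq[0,1]$ of positive length, and let $T^*$ be its point nearest to $1/3$. Suppose that $\rho\to0$, $k\rho\ell\to\infty$ and $k\rho\ell=o(f_2^2)$. Then*
$$\inf_{\text{hash, estimator}}\ \max_{a/f_2\in\mathcal T}\ \mathrm{MSE}\ =\ \frac{1+o(1)}{c(T^*)\,k\rho\ell}.$$
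*The upper bound needs only $\rho\to0$. It is attained by the collision estimator with hashed values of $\lceil\log_2(1/\rho)\rceil$ bits.*

The conditions on $k$ say that the error tends to zero but stays well above the spacing $1/f_2$ between possible containments.

**Proof:** For the lower bound, note that $f_2\to\infty$. Choose a closed subinterval of $\mathcal T\cap(0,1)$, of positive length, on which $c\le c(T^*)+\epsilon$. By part 2 of Lemma 2, we may apply Lemma 3 there with $\bar I=(c(T^*)+2\epsilon)\rho\ell$ and $f_2/n=O(1)$. Then let $\epsilon\to0$.

For the upper bound, fix $\xi\ge0$ with $\xi\neq1$, and fix $0<\epsilon<1$. Use (8) with
$$\lambda=\frac{(1-\epsilon)\ell}{\phi(\xi)},\qquad w=\frac\lambda{f_1},\qquad t=\lfloor\xi\lambda\rfloor .$$
A block is acceptable to $S_1$ with probability $\alpha=\binom{f_1}tw^t(1-w)^{f_1-t}$, and to $S_2$ with probability $\beta=1-(1-w)^{f_2}$. Given the first event, the second has probability
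$$\gamma(a)=1-(1-w)^{f_2-a}\binom{f_1-a}{t}\Big/\binom{f_1}{t}.$$
A collision occurs exactly when the first block acceptable to either set is acceptable to both. Thus
$$P_=(a)=\frac{\alpha\gamma(a)}{\alpha+\beta-\alpha\gamma(a)}.\tag9$$

We have $f_1\ge e^\ell$ and $\lambda,t=O(\ell)$. Hence
$$\alpha\sim e^{-\lambda}\lambda^t/t!=\rho^{1-\epsilon+o(1)},\qquad \beta\sim\rho\lambda=o(\alpha).$$
Also $\gamma(0)=\beta$ and $\gamma(f_2)=(\xi+o(1))\rho\lambda$. Therefore $P_=(0)\sim\rho\lambda$ and $P_=(f_2)=(\xi+o(1))\rho\lambda$. Mapping the hashed values to $b=\lceil\log_2(1/\rho)\rceil$ bits by a uniformly random function changes $P_=$ by at most $\rho$, which preserves these estimates.

Since $\lambda\to\infty$, (3) gives, uniformly in $a$,
$$P_=(a)=(1-T+T\xi+o(1))\rho\lambda,\qquad P_='(a)=(\xi-1+o(1))\rho\lambda .$$
By (7), the MSE is at most $(V_\xi(T)+o(1))/((1-\epsilon)k\rho\ell)$.

It remains to choose $\xi$. If $T^*=1/3$, put $\xi^*=1$. Otherwise let $\xi^*$ attain the minimum in (5) at $T^*$. Then $V_{\xi^*}(T^*)\le\frac12\le V_{\xi^*}(\frac13)$, so this affine function does not increase as $T$ moves from $T^*$ away from $1/3$. In both cases $\max_{\mathcal T}V_{\xi^*}=1/c(T^*)$. Let $\xi\to\xi^*$ and $\epsilon\to0$. $\Box$

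### 3.1 Comparing the Optimal Hash with the MLE

The table compares Theorem 1, on a short interval around $T$, with (1). Decimals are rounded.

| $T$ | $1/3$ | $0.5$ | $0.9$ | $\to1$ |
|---|---|---|---|---|
| $c(T)$ | $2$ | $2.23$ | $10.0$ | $\sim1/(1-T)$ |
| Improvement as $\rho\to0$ | $0.44\,\ell$ | $0.56\,\ell$ | $0.90\,\ell$ | $\ell$ |

We make the following observations.

- Over all containments, the optimal worst-case MSE is asymptotically $1/(2k\rho\ell)$. The corresponding value in (1) is $1/(4k\rho)$.
- The order cells, which account for the improvement in [12], contribute a vanishing fraction of the optimal information at fixed $T$ (part 4 of Lemma 2).
- Minwise hashing never collides on disjoint sets, and its values can be merged by taking minima, which implies $P_>(f_2)=0$. By the same part of Lemma 2, either property alone forces a bounded gain.
- The improvement needs very unequal sizes. For $t=0$, large sets and $T\to1$, (9) gives an asymptotic variance improvement of $\lambda/[1+e^\lambda(1-e^{-\rho\lambda})]$. With the best $\lambda$, this is about $0.9$, $1.9$, $3.3$ and $4.9$ for $f_1/f_2=10$, $10^2$, $10^3$ and $10^4$.

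## 4 One Hash for All Sizes

In (8), the large set looks for a block of probability slightly above $\rho$. A more common block carries less information. A much rarer block comes too late in the sequence for the small set to choose it. Hence the large set needs to know the order of magnitude of $\ell$. The next theorem gives the cost of not knowing it.

**Theorem 2.** *Let $G$ be positive and nondecreasing on $[1,\infty)$, and consider the guarantee*
$$\mathrm{MSE}\le\frac1{k\rho\,G(\ell)}.\tag{10}$$

1. *If $\int_1^\infty G(z)z^{-2}dz<\infty$, then there are a single hash and a $\rho_0>0$ such that the collision estimator satisfies (10) for all $k$ and all pairs of sets with $\rho\le\rho_0$. As with minwise hashing, the cell probabilities depend only on $\rho$ and $T$.*
2. *Conversely, fix a hash and an interval $\mathcal T\subseteq[0,1]$ of positive length. Suppose that for each sufficiently small $\rho=2^{-j}$ there are arbitrarily large $k$ with the following property: for all sufficiently large $f_2$, some estimator satisfies (10) throughout $\mathcal T$. Then $\int_1^\infty G(z)z^{-2}dz<\infty$.*

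**Proof:** See Sections 4.1 and 4.2. $\Box$

### 4.1 The Construction

Replacing $G(z)$ by $G(z)+\sqrt z$, we may assume $G\to\infty$. Convergence of the integral implies $\sum_i2^{-i}G(2^{i+2})<\infty$. For a large enough $i_0$, we can therefore draw a random level $L$ with
$$\Pr(L=2^i)=32\cdot2^{-i}G(2^{i+2})\qquad(i\ge i_0),$$
placing the remaining probability on $L=1$.

Put $m=\lceil e^L\rceil$ and $K=8mL$. Draw $U$ uniformly from $[0,1)$. For every *scale* $F\in\{2^{U+s}:s\in\mathbb Z\}$, draw $m$ independent blocks, each containing each element independently with probability $1-e^{-L/F}$. Order the blocks by scale and then by index. A set $S$ of size $f$ receives a label by the first applicable rule:

1. Choose the first block that has scale $F\ge Kf$ and meets $S$.
2. Choose the first block that has the unique scale $F\in[f,2f)$ and is disjoint from $S$.
3. Choose a special label reserved for sets of size $f$.

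Finally, assign independent uniform real numbers to the labels.

The joint law of the events that a block meets $S_1$ and $S_2$ depends on the sets only through $f_1/F$, $f_2/F$ and $a/F$. The law of the set of scales is invariant under multiplication by a positive constant. Hence the cell probabilities depend only on $\rho$ and $T$.

By a union bound, a set of size $f'$ meets some block of scale at least $Kf$ with probability at most
$$\sum_{F\ge Kf}\frac{mLf'}F\le\frac{f'}{4f}.\tag{11}$$

*Nested pairs.* Let $S_2\subseteq S_1$. A common label must be a block of scale at least $f_1>2f_2$, so $S_2$ chose it by rule 1. Then $S_1$ also meets the block, so $S_1$ used rule 1 as well, and the scale is at least $Kf_1$. By (11), $P_=(f_2)\le\rho/4$.

*Disjoint pairs.* Let $\ell\ge9$, and condition on $U$ and on a value $L\le\ell/2$. Then $K\le8\ell e^{\ell/2}\le1/\rho$, and the labels of the two sets are independent.

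The set $S_1$ misses each block of the scale $F_1\in[f_1,2f_1)$ with probability at least $e^{-L}$. Together with (11), this shows that $S_1$ uses rule 2 with probability at least $\frac34(1-1/e)$.

Since $F_1\ge Kf_2$, the chosen block is available to $S_2$ under rule 1. The set $S_2$ meets it with probability at least $1-e^{-\rho L/2}\ge0.45\rho L$, where we used $\rho L\le L/K\le1/24$. Independently, $S_2$ meets no other available block with probability at least $3/4$. The product of these three bounds exceeds $\rho L/8$.

For large $\ell$, choose $i\ge i_0$ with $2^{i+1}\le\ell<2^{i+2}$. The level $L=2^i$ alone gives $P_=(0)\ge4\rho G(\ell)$. Since $G\to\infty$, (3) shows that every slope of $P_=$ is at most $-P_=(0)/2$ once $\rho$ is small. In particular $P_=(a)\le P_=(0)$, and (7) gives
$$\mathrm{MSE}\le\frac4{kP_=(0)}\le\frac1{k\rho G(\ell)}.$$

### 4.2 The Lower Bound

Shrink $\mathcal T$ to a closed subinterval of $(0,1)$. For large $f_2$, Lemma 3 applies on $\mathcal T$ with $2\pi f_2/n\le C_{\mathcal T}$, where $C_{\mathcal T}$ depends only on $\mathcal T$. Let $\bar I$ be the largest $I(a)$ in that range.

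For each sufficiently small $\rho=2^{-j}$, choose $k$ as in the hypothesis with $\sqrt{k\rho G(\ell)}\ge4C_{\mathcal T}$. For all large $f_2$, Lemma 3 and (10) give
$$\frac2{\sqrt{k\rho G(\ell)}}\ge\frac1{\sqrt{k\bar I}+C_{\mathcal T}},$$
and hence $\bar I\ge\rho G(\ell)/16$. Thus, for each $j\ge j_0$ and all large $f_2$,
$$\Gamma(2^jf_2,f_2)\ge c_{\mathcal T}\,G(j\ln2),$$
where $c_{\mathcal T}>0$ depends only on $\mathcal T$.

Given $J$, take $f_1$ to be a power of two so large that this holds with $f_2=2^{-j}f_1$ for every $j_0\le j\le J$. Part 3 of Lemma 2 gives
$$\sum_{j=j_0}^J\frac{G(j\ln2)}{j^2}\le\frac C{c_{\mathcal T}}.$$
Letting $J\to\infty$ and using the monotonicity of $G$ shows that the integral converges.

## 5 Conclusion

For sets of very different sizes, the 3-cell MLE of Li and König can be improved by an unbounded factor with the same number of hashes. For two given sizes, the best factor is asymptotically $T(1-T)c(T)\ln(f_1/f_2)$. When one hash must serve all sizes, the attainable factors are characterized by an integral test. Any unbounded improvement must allow disjoint sets to collide and must give up merging by minima.

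Our lower bounds concern independent hashes in a large dictionary. We have not determined the optimum for $k$ dependent hashes, or the exact constant at a fixed size ratio.

## Appendix A: Proof of Lemma 1

Let $\mathcal E$ be one of the four order events $<,\le,>,\ge$, and let $p(a)$ be its probability. It suffices to prove (2) and (4) for these events. Indeed, $P_==1-P_<-P_>$, and (3) follows from (2) because the slopes average to $p(f_2)-p(0)$.

**A Fourier expansion.** Name $2f_1$ elements of $\Omega$ as $(i,\pm1)$, $1\le i\le f_1$. Let $X$ be uniform in $\{\pm1\}^{f_1}$. Independently, let $Y$ be uniform among the vectors in $\{0,\pm1\}^{f_1}$ with exactly $f_2$ nonzero entries. Put
$$S_1=\{(i,X_i):1\le i\le f_1\},\qquad S_2=\{(i,Y_i):Y_i\ne0\}.$$
Then $a=\#\{i:X_iY_i=1\}$, and the $f_2$ nonzero products $X_iY_i$ are independent uniform signs.

Write $z_J=\prod_{i\in J}z_i$. As a symmetric function of $z\in\{\pm1\}^{f_2}$,
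$$p(\#\{i:z_i=1\})=\sum_{s=0}^{f_2}q_s\binom{f_2}s^{-1}\sum_{|J|=s}z_J,\qquad q_s=\mathbb E\Bigl[1_{\mathcal E}\sum_{J\subseteq[f_1],\,|J|=s}X_JY_J\Bigr].\tag{12}$$
We claim that
$$|q_s|\le C(3\rho)^{s/2}\sqrt{q_0}\qquad(s\ge1).\tag{13}$$

**One rectangle.** Let $E$ be an event of probability $\mu$ determined by $X$, and let $E'$ be an event of probability $\nu$ determined by $Y$. By hypercontractivity [13, Chapter 9], the degree-$s$ part of any real function $g$ on the cube has $L^2$ norm at most $3^{s/2}\|g\|_{4/3}$. Hence
$$\sum_{|J|=s}\mathbb E[1_EX_J]^2\le3^s\mu^{3/2}.$$
The $Y_J$ with $|J|=s$ are orthogonal, and $\mathbb EY_J^2=\binom{f_2}s/\binom{f_1}s\le\rho^s$. Bessel's inequality gives $\sum_{|J|=s}\mathbb E[1_{E'}Y_J]^2\le\rho^s\nu$. By Cauchy–Schwarz,
$$\Bigl|\mathbb E\Bigl[1_E1_{E'}\sum_{|J|=s}X_JY_J\Bigr]\Bigr|\le(3\rho)^{s/2}\mu^{3/4}\sqrt\nu.\tag{14}$$

**Decomposing the comparison.** Fix $h$. Sort the $2^{f_1}$ values of $X$ by $h(S_1)$, increasingly for $<,\le$ and decreasingly for $>,\ge$, breaking ties arbitrarily. Let $u(X)$ be the rank, starting from zero, divided by $2^{f_1}$. For each $Y$, the event $\mathcal E$ is an initial segment of this order. So $\mathcal E=\{u(X)<v(Y)\}$ for some $v(Y)\in2^{-f_1}\mathbb Z\cap[0,1]$, and $\Pr(\mathcal E\mid h)=\mathbb E_Yv$.

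The values of $Y$ with $v=1$ contribute nothing to $q_s$ for $s\ge1$. Split the rest of $\mathcal E$ according to the first binary digit in which $u$ and $v$ differ. This gives the disjoint rectangles
$$\{(r-1)2^{-i}\le u<r2^{-i}\}\cap\{r2^{-i}\le v<(r+1)2^{-i}\},$$
where $1\le i\le f_1$ and $r$ is odd with $0<r<2^i$. The first event has probability $2^{-i}$. Let $\nu_{i,r}$ be the probability of the second. Then
$$\sum_r\sqrt{\nu_{i,r}}\le\Bigl(\sum_r r2^{-i}\nu_{i,r}\Bigr)^{1/2}\Bigl(\sum_r\frac{2^i}r\Bigr)^{1/2}\le\sqrt{i\,2^i\,\mathbb E_Yv}.$$
Summing (14) over all rectangles gives at most
$$(3\rho)^{s/2}\sqrt{\mathbb E_Yv}\ \sum_{i\ge1}\sqrt i\,2^{-i/4}.$$
The series converges, which is why the precision of $h$ does not matter. Averaging over $h$ and applying Jensen's inequality proves (13).

**Taking differences.** In (12), a fraction $s/f_2$ of the $s$-sets contain a given coordinate. A fraction $s(s-1)/(f_2(f_2-1))$ contain two given coordinates. Since $\sqrt{3\rho}\le1/2$, we obtain
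$$|p(a)-q_0|\le\sum_{s\ge1}|q_s|\le C\sqrt{\rho q_0},\qquad |p'(a)|\le2\sum_{s\ge1}s|q_s|\le C\sqrt{\rho q_0},$$
and, when $f_2\ge2$,
$$|p'(a+1)-p'(a)|\le\frac4{f_2-1}\sum_{s\ge2}s(s-1)|q_s|\le\frac{C\rho}{f_2}.$$
The last bound is (2). The first gives $q_0\le2p(a)+C\rho$ for every $a$. Substituting this into the second gives (4). $\Box$

## Appendix B: Proof of Lemma 2

Fix $a$ and put $\tau=\min\{T_a,1-T_a\}$.

**Step 1: A small slope gives little information.** For a cell $p$, let $d=|p'(a)|$ and $p^+=\max\{p(a),p(a+1)\}$. We may assume $d>0$. The information of this cell is
$$I_p(a)=\frac{4d^2}{\bigl(\sqrt{p(a)}+\sqrt{p(a+1)}\bigr)^2}\le\frac{4d^2}{p^+}.\tag{15}$$

We use a discrete version of Glaeser's argument for nonnegative functions [9]. Write the bound in (2) as $\kappa/f_2$, where $\kappa=C\rho$, and let $0<x\le\tau$. Start at whichever of $a,a+1$ has the larger value of $p$, and take $r=\lceil xf_2\rceil$ steps in the direction of the other. We remain in $\{0,\dots,f_2\}$, so
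$$0\le p^+-\frac{rd}{f_2}+\frac{\kappa r(r-1)}{2f_2^2}.$$
Thus $d\le p^+/x+\kappa x/2$. Taking $x=\min\{\tau,\sqrt{p^+/\kappa}\}$ gives $d\le p^+/\tau+\frac32\sqrt{\kappa p^+}$. Hence $d\le2p^+/\tau$ or $d\le3\sqrt{\kappa p^+}$, and (15) yields
$$I_p(a)\le C(\rho+d/\tau).\tag{16}$$
Using (15) when $p^+\ge\rho$ and (16) otherwise, we also get
$$d^2\le C\rho(p^++\rho)\quad\Longrightarrow\quad I_p(a)\le C\rho/\tau.\tag{17}$$

By (4), this applies to $P_<$ and $P_>$, which proves the first claim of part 4. It remains to bound $I_=$.

Suppose $P_>(f_2)=0$. Then (4) shows that the slopes of $P_>$ are $O(\rho)$, so $P_>$ itself is $O(\rho)$. Applying (4) to $P_>+P_=$ now shows that $P_=$ satisfies the hypothesis of (17). Thus $\Gamma\le C$ in this case.

**Step 2: The two endpoints.** Draw $Z_1,\dots,Z_{f_1},Z'_1,\dots,Z'_{f_2}$ independently and uniformly from $D=2f_1^4$ fixed elements of $\Omega$. They are all distinct except with probability at most $f_1^{-2}$. Put
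$$A=\{Z_1,\dots,Z_{f_1}\},\qquad B=\{Z_1,\dots,Z_{f_2}\},\qquad B'=\{Z'_1,\dots,Z'_{f_2}\}.$$
For fixed $h$ and each possible value $v$ of $h(A)$, define
$$\alpha_v=\Pr(h(A)=v),\qquad\beta_v=\Pr(h(B)=v),\qquad\gamma_v=\Pr(h(B)=v\mid h(A)=v).$$
Let $p_0=P_=(0)$ and $p_1=P_=(f_2)$. Considering the pairs $(A,B')$ and $(A,B)$ gives
$$\Bigl|p_0-\mathbb E_h\sum_v\alpha_v\beta_v\Bigr|\le f_1^{-2},\qquad\Bigl|p_1-\mathbb E_h\sum_v\alpha_v\gamma_v\Bigr|\le f_1^{-2}.\tag{18}$$

Given $h(A)=v$, the sequence $Z_1,\dots,Z_{f_1}$ is exchangeable and has entropy $f_1\ln D-\ln(1/\alpha_v)$. For an exchangeable sequence, the entropy of the first $i$ terms divided by $i$ is nonincreasing in $i$ (Han's inequality [5]). So the conditional law of $Z_1,\dots,Z_{f_2}$ has relative entropy at most $\rho\ln(1/\alpha_v)$ from the uniform law.

Let $\Phi(\gamma,\beta)=\beta\,\phi(\gamma/\beta)$, with $\Phi(0,0)=0$. Note that $\beta_v=0$ forces $\gamma_v=0$. The function $\Phi$ is nonnegative, convex and homogeneous of degree one. Binary relative entropy equals $\Phi(\gamma,\beta)+\Phi(1-\gamma,1-\beta)$, so data processing gives
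$$\Phi(\gamma_v,\beta_v)\le\rho\ln(1/\alpha_v).\tag{19}$$
Since $\max_\xi(\theta\xi-\phi(\xi))=e^\theta-1$, we also have, for every $\theta$,
$$\theta\gamma\le\Phi(\gamma,\beta)+\beta e^\theta.\tag{20}$$

Define
$$H=\ln\frac1{\alpha_{h(A)}},\qquad M(z)=\mathbb E_{h,A}\bigl[H\,1\{H\le z\}\bigr]\le z.$$
The function $M$ depends on the hash and on $f_1$, but *not on $f_2$*.

Fix $\delta\in[1/\ell,1]$. Call $v$ *heavy* if $\alpha_v\ge\rho^{1+\delta}$, and *light* otherwise. Put
$$u_0=\mathbb E_h\sum_{v\text{ heavy}}\alpha_v\beta_v,\qquad u_1=\mathbb E_h\sum_{v\text{ heavy}}\alpha_v\gamma_v.$$
Convexity, homogeneity and (19) give
$$\Phi(u_1,u_0)\le\rho\,M((1+\delta)\ell).\tag{21}$$

The light values contribute at most $\rho$ to $\sum_v\alpha_v\beta_v$. For a light $v$, take $\theta=\ln(\rho/\alpha_v)$. Then $\theta\ge\delta\ell\ge1$ and $\ln(1/\alpha_v)/\theta\le2/\delta$. By (19) and (20),
$$\alpha_v\gamma_v\le2\rho\alpha_v/\delta+\rho\beta_v.$$
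So the light values contribute at most $3\rho/\delta$ to $\sum_v\alpha_v\gamma_v$. Together with (18), this gives, for $i=0,1$,
$$|p_i-u_i|\le4\rho/\delta,\qquad u_i\le p_i+f_1^{-2}.\tag{22}$$

Suppose $p_0=0$, and take $\delta=1$. Then $u_0\le\rho^2$, and (20) with $\theta=\ell$, together with (21), gives $u_1\le3\rho$. By (22) and (3), all slopes of $P_=$ are $O(\rho)$. Now (16) completes the proof of part 4.

**Step 3: The collision cell in general.** Let $\Lambda$ be at least a sufficiently large absolute constant, and put $\Delta=|p_1-p_0|$. If $\Delta\le\Lambda\rho/\delta$, then (3) and (16) give
$$I_=(a)\le\frac{C\Lambda\rho}{\delta\tau}.\tag{23}$$

Otherwise, by (3) and (22), the difference $u_1-u_0$ and all slopes of $P_=$ equal $(1+O(1/\Lambda))(p_1-p_0)$. Let $d=|P_='(a)|$ and $\bar p=(P_=(a)+P_=(a+1))/2$. Summing the slopes from the endpoint with the smaller value gives
$$\bar p=(1+O(1/\Lambda))\,[(1-T_a)p_0+T_ap_1].$$
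The bracket is at least $\tau\Delta\ge\Lambda/(2f_1)$, since $\tau\ge1/(2f_2)$. The second inequality of (22) therefore gives
$$(1-T_a)u_0+T_au_1\le(1+O(1/\Lambda))\,\bar p.$$
Here $u_0>0$, because $u_0=0$ would force $u_1=0$. Applying (5) with $\xi=u_1/u_0$ gives
$$(u_1-u_0)^2\le c(T_a)\,[(1-T_a)u_0+T_au_1]\,\Phi(u_1,u_0).$$
Combining these bounds with (21),
$$d^2/\bar p\le(1+O(1/\Lambda))\,c(T_a)\,\rho\,M((1+\delta)\ell).\tag{24}$$

The denominator $(\sqrt{P_=(a)}+\sqrt{P_=(a+1)})^2$ in (15) is at least $\max\{2\bar p,\ 4\bar p-d/f_2\}$, and $d\le C\bar p/\tau$. Hence $I_=(a)\le2d^2/\bar p$. When $\tau f_2\to\infty$, we also have $I_=(a)\le(1+o(1))d^2/\bar p$.

**Step 4: Choosing the parameters.** For part 2, take $\delta=\ell^{-1/3}$ and $\Lambda=\ell^{1/3}$. The order cells and the case (23) contribute $o(\rho\ell)$. In the other case, (24) and $M(z)\le z$ give $I_=(a)\le(c(T_a)+o(1))\rho\ell$.

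Next take $\delta=1$ and $\Lambda$ constant. Then (23), (24), (6) and Step 1 give
$$\Gamma(f_1,f_2)\le C\,(1+M(2\ell)),$$
which proves part 1.

Finally, the same function $M$ serves every $f_2$. For $f_2=2^{-j}f_1$ we have $\ell\le j$, and
$$\sum_{j\ge4}\frac{M(2j)}{j^2}=\mathbb E\Bigl[H\sum_{j\ge\max\{4,H/2\}}j^{-2}\Bigr]\le4.$$
This proves part 3. $\Box$
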